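\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\allowdisplaybreaks

\title{When does averaging help to estimate the Hurst parameter\\ of fractional Brownian motion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observations of fractional Brownian motion are often averaged before the Hurst parameter $H$ is estimated. We ask whether, once the averaging is modeled exactly, one average per period carries more or less Fisher information about $H$ than one instantaneous value per period.

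For the normalized integrated fractional Brownian motion (nifBm), which averages continuously, we prove that it carries less, for every $H\in(0,1)$. The information lies between $2$ and $5/2$, and each repetition of the averaging reduces it. For the arithmetic mean of $m$ equally spaced values the answer can be the opposite. Here the information is of exact order $1+mH^{-1}(1+mH)^{-3}$, uniformly in $m$ and $H$. As $H\to0$, the means retain asymptotically all the information of the unaveraged record if and only if $mH\to0$. They beat point sampling up to an explicit threshold of order $H^{-3/2}$, and they have the information of nifBm only if $mH^2\to\infty$.

Finally, the largest information over all weighted averages spanning $L\ge1$ periods is of exact order $(L/H)^2$. In particular, the mean of about $1/H$ values is optimal up to an absolute constant among all averages over one period.
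\\[11pt]
\textbf{2020 Mathematics Subject Classification.}
Primary 60G22; secondary 62B10, 62F12, 62M15.
\\[8pt]
\textbf{Key words and phrases.}
Fractional Brownian motion, temporal aggregation, Hurst parameter, Fisher information, aliasing, optimal design.
\end{abstract}

\section{Introduction}

Fractional Brownian motion (fBm) $W^H$ is the basic Gaussian model for data with memory, and fitting it consists mainly in estimating the Hurst parameter $H\in(0,1)$. Small values of $H$ have attracted particular attention since they were reported for financial volatility \cite{GJR}. The series to which the model is fitted is frequently a list of averages, such as daily means of hourly prices. It has been known since Working's note on the random walk \cite{Working} that this changes the correlations of the increments.

Mastrogiovanni, Mishura, Ottaviano, Ralchenko and Vargiolu \cite{MMORV} account for this effect by replacing fBm with the normalized integrated fractional Brownian motion (nifBm)
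\[
X_t^{h,H}=\frac1h\int_t^{t+h}W_u^H\,du,
\]
observed at the times $t=kh$. They compute the covariance of its increments and construct consistent estimators, which are asymptotically normal for $H<3/4$. This removes the bias caused by averaging. The present paper concerns the effect of averaging on precision. Suppose that one number is stored per period and that the correct model is used. \emph{Is it better to store an instantaneous value or an average, and which average is best?} The data processing inequality does not decide this, because neither record is a function of the other.

We measure precision by the asymptotic Fisher information about $H$ per stored number, the scale of the process being unknown. Write $I_m(H)$ for this quantity when the stored number is the mean of $m$ equally spaced values. Thus $I_1$ corresponds to point sampling and $I_\infty$ to nifBm. Our first result is that continuous averaging always loses information:
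\[
2<I_\infty(H)<\min\{I_1(H),\,5/2\},\qquad 0<H<1.
\]
One might expect $I_m$ to decrease from $I_1$ to $I_\infty$ as $m$ grows. Our second result shows that this fails badly for rough paths. Up to absolute constants,
\[
I_m(H)\asymp 1+\frac{m}{H(1+mH)^3},
\]
and we find the exact asymptotics as $H\to0$ in every regime of $m$. For example, $I_{24}(H)/I_1(H)\to24$. In this limit the daily means of hourly values are as informative as the complete hourly record, whereas $I_\infty(H)/I_1(H)\to0$. Hence the passage from a mean to an integral can reverse the answer to our question. Our third result treats arbitrary nonnegative weights. If they span $L\ge1$ periods, the largest possible information is of order $(L/H)^2$. For small $H$ and a single period, nifBm, point sampling and the best average therefore give information of the orders $1$, $H^{-1}$ and $H^{-2}$, respectively.

Let us describe the related literature. The spectral densities of aggregated long-memory processes are well known, see for instance \cite{Hassler,TsaiChan}, and we claim no novelty for the formulas of Section~\ref{sec:model}. Efficiency of the likelihood method for such Gaussian sequences was established in \cite{Dahlhaus} and extended to antipersistent sequences in \cite{LRR}. Local asymptotic normality is proved in \cite{CGLL} and, for fractional noise observed at high frequency, in \cite{BF}. These works express the information for a given observation scheme as an integral. The authors of \cite{SSH} evaluate the information about the scale of fBm and of integrated fBm in the presence of measurement errors. We know of no earlier theorem that orders averaged and instantaneous observations by their information about $H$, or that optimizes this information over the weights.

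Two further lines of work explain why averaging can help. As $H\to0$, the finite-dimensional distributions of fBm approach those of a white noise \cite{BMNZ}, while its suitably normalized local averages approach a log-correlated field \cite{NR}. Separately, pre-averaging is a standard device for estimating $H$ in the presence of external white noise \cite{ST}; the optimal rates for that problem go back to \cite{GH}. Our model has no external noise, but for small $H$ the finest scales of fBm play its role.

The material is arranged in the following way. Section~\ref{sec:model} introduces the observation schemes and their information. Section~\ref{sec:nifbm} compares nifBm with point sampling (Theorem~\ref{thm:loss}). Arithmetic means are studied in Section~\ref{sec:means} (Theorem~\ref{thm:means} and Corollary~\ref{cor:means}), and general weights in Section~\ref{sec:general} (Theorem~\ref{thm:max}). Two technical lemmas are proved in Appendix~\ref{app}.

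\section{Averaged fractional Brownian motion}\label{sec:model}

In this section we reduce the information of an averaging scheme to the variance of one explicit function.

\subsection{Observation schemes and spectral densities}

Let $W^H=\{W^H_t,\,t\in\bR\}$ be a continuous centered Gaussian process with $W_0^H=0$ and $\bE(W_t^H-W_u^H)^2=|t-u|^{2H}$. A \emph{window} is a compactly supported probability measure $\mu$ on $\bR$, and its \emph{length} is the diameter of its support. Given a known window $\mu$ and a step $h>0$, put
\[
Y_k=a\int W^H_{(k+u)h}\,\mu(du).
\]
We observe the increments $Y_{k+1}-Y_k$, $0\le k<N$. Both $a>0$ and $H\in(0,1)$ are unknown. The main examples are
\[
\mu_m=\frac1m\sum_{j=0}^{m-1}\delta_{j/m},\quad m\ge1,
\qquad \mu_\infty(du)=\mathbf 1_{[0,1]}(u)\,du .
\]
The window $\mu_1$ gives point sampling, and $\mu_\infty$ gives $Y_k=aX_{kh}^{h,H}$.

Set $s=2H+1$ and
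\begin{equation}\label{eq:f}
\varphi(\xi)=\Big|\int e^{2\pi i\xi u}\mu(du)\Big|^2,\qquad
f(x)=\sum_{\xi\in x+\bZ}\varphi(\xi)|\xi|^{-s}.
\end{equation}
The function $f$ is even. It is positive almost everywhere, because $\varphi$ is analytic and $\varphi(0)=1$. The spectral measure of fBm is a multiple of $|\xi|^{-s}d\xi$. Averaging multiplies it by $\varphi$, and sampling sums it over $x+\bZ$. Thus the increments of $Y$ are stationary with spectral density
\begin{equation}\label{eq:density}
F(x)=a^2h^{2H}C_H\sin^2(\pi x)f(x),\qquad |x|\le\tfrac12,
\end{equation}
where $C_H=4\Gamma(2H+1)\sin(\pi H)(2\pi)^{-2H-1}$.

\subsection{Fisher information about the Hurst parameter}

For functions of $x$, the symbols $\langle\cdot\rangle$, $\Var$ and $\cov$ denote the mean, variance and covariance under the uniform distribution on $(0,1/2)$. We call
\begin{equation}\label{eq:G}
G(x)=-\partial_s\log f(x)=\frac1{f(x)}\sum_{\xi\in x+\bZ}\varphi(\xi)|\xi|^{-s}\log|\xi|
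\end{equation}
the \emph{score function} of the window. It is a weighted mean of $\log|\xi|$, so that $G(x)\ge\log x$ on $(0,1/2]$.

\begin{definition}
The information of the window $\mu$ is $I(H,\mu)=2\Var G$. We write $I_m(H)=I(H,\mu_m)$ for $1\le m\le\infty$.
\end{definition}

\begin{remark}\label{rem:lan}
Whittle's information matrix is $\frac12\int_{-1/2}^{1/2}\nabla\log F\,(\nabla\log F)^\top dx$. By \eqref{eq:density}, the function $\partial_a\log F$ is a nonzero constant, and $\partial_H\log F+2G$ is constant. Hence the $(H,H)$ entry of the inverse matrix equals $1/I(H,\mu)$, whatever the values of $a$ and $h$.

Suppose that $f$ has no zeros, which is the case for every window constructed in this paper. Since $\varphi$ and $\varphi'$ are bounded, the series \eqref{eq:f} can be differentiated termwise. It follows that $F(x)$ is comparable to $|x|^{1-2H}$, and that for every $\eps>0$ its derivatives in the parameters are $O(|x|^{1-2H-\eps})$, with one more factor $|x|^{-1}$ after differentiation in $x$. Gaussian sequences with such spectral densities are locally asymptotically normal at rate $\sqrt N$, with Whittle's matrix as the Fisher information \cite{CGLL}. Thus $1/(NI(H,\mu))$ is the asymptotic variance of an efficient estimator of $H$. This interpretation is not used in the proofs.
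\end{remark}

Unless stated otherwise, $c$ and $C$ are positive absolute constants, as are the constants implied by $O(\cdot)$ and $\asymp$. We shall often use the following fact. If $u\ge u_1$ and $u\le u_2<u_1$ on sets of probabilities $p_1$ and $p_2$, then
\begin{equation}\label{eq:gap}
\Var u\ge p_1p_2(u_1-u_2)^2.
\end{equation}

\section{Information contained in nifBm}\label{sec:nifbm}

Here we prove that nifBm is less informative than fBm sampled at the same times. Throughout the section $s$ ranges over $(1,\infty)$.

\subsection{Basic properties of the score function}

Define
\[
Z_s(x)=\sum_{k\in\bZ}|x+k|^{-s},\qquad g_s=-\partial_s\log Z_s,\qquad
\eta_s(x)=g_s(x)-\log x,\qquad J(s)=2\Var g_s .
\]
For the convolution power $\mu_\infty^{*r}$, $r\ge0$, we have $f(x)=(\sin(\pi x)/\pi)^{2r}Z_{2H+1+2r}(x)$. Therefore
\begin{equation}\label{eq:shift}
I(H,\mu_\infty^{*r})=J(2H+1+2r).
\end{equation}
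In particular, $I_1(H)=J(2H+1)$ and $I_\infty(H)=J(2H+3)$.

For a positive function $w$ on $(0,\infty)$ put
\[
\mathcal M_s[w]=\int_0^\infty t^{s-1}w(t)\,dt,\qquad \ell_s[w]=\partial_s\log\mathcal M_s[w].
\]
Thus $\ell_s[w]$ is the mean of $\log t$ under the density proportional to $t^{s-1}w(t)$. Two nondecreasing functions of a random variable are nonnegatively correlated, so for any $\omega>0$
\begin{equation}\label{eq:mlr}
\frac{w_1(\omega t)}{w_2(t)}\text{ is nondecreasing in }t
\quad\Longrightarrow\quad \ell_s[w_1]\ge\ell_s[w_2]+\log\omega .
\end{equation}
Summation of two geometric series gives, for $0<x\le1/2$,
\begin{equation}\label{eq:mellin}
\Gamma(s)Z_s(x)=\mathcal M_s[w_x],\qquad
w_x(t)=\frac{\cosh((\frac12-x)t)}{\sinh(t/2)},\qquad
g_s(x)=\psi(s)-\ell_s[w_x],
\end{equation}
where $\psi=\Gamma'/\Gamma$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:basic}
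\begin{itemize}
\item[$(i)$] On $(0,1/2]$ the function $Z_s$ is nonincreasing and $g_s$ is nondecreasing.
\item[$(ii)$] The function $\eta_s$ is nonnegative and bounded on $(0,1/2]$. It decreases pointwise to zero as $s\uparrow\infty$.
\item[$(iii)$] For every integer $n\ge1$ we have $n^sZ_s(nx)=\sum_{j=0}^{n-1}Z_s(x+j/n)$. If $0<nx\le1/2$, then $g_s(nx)\ge g_s(x)+\log n$.
\item[$(iv)$] If $s\ge3$, then $\langle\eta_s\rangle<0.104$, $\sup\eta_s<0.3$ and $\eta_s(1/2)<0.18$.
\end{itemize}
\end{lemma}

\subsection{Comparison with point sampling}

We have to compare the variances of $g_s$ and $g_{s+2}$. The comparison would be immediate if their difference were increasing. However, $Z_s(1/4)=2^{s-1}Z_s(1/2)$, so the difference takes the same value at $1/4$ and at $1/2$. The following two weaker properties will suffice.

\begin{lemma}\label{lem:d}
Let $s>1$ and $d=g_s-g_{s+2}=\eta_s-\eta_{s+2}$. Then
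\begin{itemize}
\item[$(i)$] $d'(x)>0$ for $0<x\le1/4$;
\item[$(ii)$] $d(3x)\ge d(x)$ for $1/12\le x\le1/6$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Fix $x\le1/4$. Termwise differentiation and the formula $\sum_{n\ge1}ne^{-nt}=1/(4\sinh^2(t/2))$ give
\[
B_s:=x\partial_x\log\big(x^sZ_s(x)\big)
=\frac{s}{Z_s(x)}\sum_{n\ge1}n\big((n+x)^{-s-1}+(n-x)^{-s-1}\big)
=\frac{\mathcal M_s[v_x]}{\mathcal M_s[w_x]},
\]
where $v_x(t)=t\cosh(xt)/(2\sinh^2(t/2))$. Since $\eta_s=-\partial_s\log(x^sZ_s)$, we obtain
\[
x\eta_s'(x)=-\partial_sB_s=\rho_sB_s,\qquad \rho_s:=\ell_s[w_x]-\ell_s[v_x].
\]
We claim that for every $s>1$
\begin{equation}\label{eq:rho}
\log\frac1{2x}\le\rho_s\le\log\frac1x+\frac1{s-1}.
\end{equation}
To prove the lower bound, take $\omega=1/(2x)\ge2$. Then
\[
\frac{w_x(\omega t)}{v_x(t)}
=\left(1-\frac{\sinh((\omega-2)t/2)}{\sinh(\omega t/2)}\right)
\cdot\frac{2\sinh(t/4)}t\cdot\frac{\cosh(t/4)}{\cosh(xt)} .
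\]
All three factors are positive and nondecreasing, so \eqref{eq:mlr} applies. For the upper bound, note that $te^tv_x(t)=2t^2\cosh(xt)/(1-e^{-t})^2$ is increasing. Hence $\ell_s[v_x]\ge\ell_s[e^{-t}/t]=\psi(s-1)$. Also, $\ell_s[w_x]\le\psi(s)-\log x$ by \eqref{eq:mellin}, and $\psi(s)-\psi(s-1)=1/(s-1)$. This proves \eqref{eq:rho}.

It follows that $B_{s+2}=B_s\exp(-\int_s^{s+2}\rho_u\,du)\le4x^2B_s$. Thus $\eta_s'(x)>0$ and
\[
\frac{\eta_{s+2}'(x)}{\eta_s'(x)}
\le4x^2\,\frac{\log(1/x)+1/2}{\log(1/(2x))}
\le\frac14\Big(2+\frac1{2\log2}\Big)<1 .
\]

$(ii)$ Put $x_\pm=1/3\pm x$, so that $x\le x_-\le1/4<x_+\le1/2$, and let
\[
u_s=\frac{Z_s(x_-)}{Z_s(x)},\qquad \widetilde u_s=\frac{Z_s(x_+)}{Z_s(x)+Z_s(x_-)} .
\]
By Lemma~\ref{lem:basic}$(i)$, $u_s\le1$ and $\widetilde u_s\le1/2$. Lemma~\ref{lem:basic}$(iii)$ with $n=3$ states that $3^sZ_s(3x)=Z_s(x)(1+u_s)(1+\widetilde u_s)$. Taking the logarithmic derivative in $s$, we get
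\begin{equation}\label{eq:triple}
\eta_s(3x)-\eta_s(x)=\frac{u_s}{1+u_s}\,\Delta_s+\frac{\widetilde u_s}{1+\widetilde u_s}\,\widetilde\Delta_s,
\end{equation}
where
\[
\Delta_s=-\partial_s\log u_s=g_s(x_-)-g_s(x),\qquad
\widetilde\Delta_s=-\partial_s\log\widetilde u_s=g_s(x_+)-\frac{g_s(x)+u_sg_s(x_-)}{1+u_s}.
\]
It is enough to show that neither term in \eqref{eq:triple} increases when $s$ is replaced by $s+2$. For the first term, $\Delta_s\ge\Delta_{s+2}\ge0$ by part $(i)$, and $u_s$ is nonincreasing in $s$.

For the second term, the bound $u_s\le1$ yields
\[
\widetilde\Delta_s\ge\tfrac12\big(g_s(x_+)-g_s(x)\big)+\tfrac12\big(g_s(x_+)-g_s(x_-)\big).
\]
If $x\le1/9$, then $x_+\ge4x$. If $x\ge1/9$, then $x_+\ge2x_-\ge2x$. In both cases parts $(i)$ and $(iii)$ of Lemma~\ref{lem:basic} give $\widetilde\Delta_s\ge\log2$, for all $s>1$. Hence $\widetilde u_{s+2}\le\widetilde u_s/4$, and
\[
\frac{\widetilde u_s/(1+\widetilde u_s)}{\widetilde u_{s+2}/(1+\widetilde u_{s+2})}
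\ge\frac{\widetilde u_s+4}{\widetilde u_s+1}\ge3 .
\]
On the other hand, by Lemma~\ref{lem:basic}$(iv)$,
\[
\widetilde\Delta_{s+2}\le g_{s+2}(1/2)-g_{s+2}(1/12)<\log6+0.18<3\log2\le3\widetilde\Delta_s .
\]
So the second term does not increase either.
\end{proof}

\begin{theorem}\label{thm:loss}
For every $H\in(0,1)$,
\[
2<I_\infty(H)<\min\{I_1(H),\,5/2\}.
\]
Moreover, the sequence $I(H,\mu_\infty^{*r})$, $r=0,1,2,\dots$, is strictly decreasing and converges to $2$.
\end{theorem}

\begin{proof}
\emph{Step 1: $J(s)>J(s+2)$ for all $s>1$.}
Let $d$ be as in Lemma~\ref{lem:d}, and put $\lambda=g_{s+2}-\langle g_{s+2}\rangle$. Since
\[
\Var g_s=\Var g_{s+2}+2\langle\lambda d\rangle+\Var d,
\]
it suffices to prove that $\langle\lambda d\rangle>0$. The mean of $\log x$ over $[1/6,1/4]$ exceeds its mean over $(0,1/2)$ by $\log(9/8)>0.117$. Therefore Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:positive}
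12\int_{1/6}^{1/4}\lambda(x)\,dx\ge\log\frac98-\langle\eta_{s+2}\rangle>0 .
\end{equation}
As $\lambda$ is nondecreasing, it is positive on $[1/4,1/2]$. On this interval we use the bound $d(y)\ge d(y/3)$ of Lemma~\ref{lem:d}$(ii)$ and obtain
\[
\int_0^{1/2}\lambda(x)d(x)\,dx\ge\int_0^{1/4}\widetilde\lambda(x)d(x)\,dx,\qquad
\widetilde\lambda(x)=\lambda(x)+3\lambda(3x)\mathbf 1_{[1/12,1/6]}(x).
\]
Let $T(x)=\int_x^{1/4}\widetilde\lambda(y)\,dy$. The function $\widetilde\lambda$ is nondecreasing on each of the intervals $(0,1/6)$ and $(1/6,1/4)$, so $T$ is concave on each of them. Further, $T(0)=\int_0^{1/2}\lambda(y)\,dy=0$, $T(1/4)=0$, and $T(1/6)>0$ by \eqref{eq:positive}. Hence $T>0$ on $(0,1/4)$. Since $d$ is bounded, integration by parts and Lemma~\ref{lem:d}$(i)$ yield
\[
\int_0^{1/4}\widetilde\lambda(x)d(x)\,dx=\int_0^{1/4}T(x)d'(x)\,dx>0 .
\]

\emph{Step 2: The bounds $2$ and $5/2$.}
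The function $1+\log(2x)$ has mean $0$ and variance $1$, and it does not exceed $1$. Thus
\[
\Var g_s=1+2\big\langle(1+\log(2x))\eta_s\big\rangle+\Var\eta_s .
\]
By Lemma~\ref{lem:basic}$(ii)$, $J(s)\to2$ as $s\to\infty$. Together with Step~1 this shows that $J>2$. For $s\ge3$, Lemma~\ref{lem:basic}$(iv)$ gives $\Var g_s\le1+2.3\cdot0.104<5/4$. It remains to use \eqref{eq:shift}.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:loss}, an efficient estimator of $H$ based on nifBm has asymptotic variance between $0.4/N$ and $0.5/N$, for every $H$. We shall see that $I_1(H)\sim1/H$ as $H\to0$. So the relative loss caused by continuous averaging is unbounded.
\end{remark}

\section{Information contained in arithmetic means}\label{sec:means}

We now turn to the windows $\mu_m$ with finite $m$, which describe the usual pre-processing of a regularly sampled record. From here on $s=2H+1$ again.

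\subsection{Approximation of the score function}

For $\mu_m$ the function
\[
\varphi(\xi)=\frac{\sin^2(\pi\xi)}{m^2\sin^2(\pi\xi/m)}
\]
has period $m$. With $\mathcal K=(x+\bZ)\cap(-m/2,m/2]$ we therefore have
\begin{equation}\label{eq:fm}
f(x)=m^{-s}\sum_{\xi\in\mathcal K}\varphi(\xi)Z_s(\xi/m).
\end{equation}
Consequently, $G(x)-\log m$ is a convex combination of the numbers $g_s(\xi/m)$, and
\[
\big(G(x)-\log m-\langle g_s\rangle\big)^2\le\sum_{\xi\in\mathcal K}\big(g_s(\xi/m)-\langle g_s\rangle\big)^2 .
\]
Integration over $|x|\le1/2$ gives
\begin{equation}\label{eq:dpi}
I_m(H)\le mI_1(H).
\end{equation}
The right-hand side is the information per period in the unaveraged record, which contains $m$ values per period.

The limits below involve the function
\[
b(x)=\frac{Z_2(x)}{Z_3(x)}=\frac{\pi^2}{\sin^2(\pi x)Z_3(x)}=\exp\int_2^3g_u(x)\,du .
\]
By Lemma~\ref{lem:basic}, $b$ is nondecreasing on $(0,1/2]$ and $x\le b(x)\le Cx$. In particular, it is not constant. Put also
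\[
\alpha=2\zeta(s)m^{-s},\qquad \Lambda=\log m+\frac1{2H},\qquad
P(x)=\sum_{\xi\in\mathcal K}\varphi(\xi)|\xi|^{-s},\qquad q(x)=\frac\alpha{\alpha+P(x)},
\]
where $\zeta$ is the Riemann zeta function. The number $q(x)$ is approximately the share of $f(x)$ that comes from the frequencies $|\xi|>m/2$. We prove the following lemma in Appendix~\ref{app}.

\begin{lemma}\label{lem:approx}
For all $m\ge1$, $H\in(0,1)$ and $x\in(0,1/2)$, the score function $G$ of $\mu_m$ satisfies
\begin{itemize}
\item[$(i)$] $\sin^2(\pi x)/(\pi x)^2\le x^sP(x)\le1$;
\item[$(ii)$] $G(x)=\Lambda q(x)+O(\log(e/x))$;
\item[$(iii)$] $0\le G(x)-\log x\le C(1+\alpha\Lambda)$.
\item[$(iv)$] If $H\to0$ and $m\to\infty$, then $P(x)\to1/b(x)$. If also $\alpha\Lambda\to\beta<\infty$, then $G(x)\to g_3(x)+\beta b(x)$.
\end{itemize}
\end{lemma}

\subsection{Order of the information and its behavior for small Hurst parameters}

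\begin{theorem}\label{thm:means}
Uniformly in $m\ge1$ and $H\in(0,1)$,
\begin{equation}\label{eq:order}
I_m(H)\asymp1+\frac m{H(1+mH)^3}.
\end{equation}
Let $H\to0$, with $m$ allowed to depend on $H$.
\begin{itemize}
\item[$(i)$] If $mH\to0$, then $I_m(H)\sim m/H$.
\item[$(ii)$] If $mH\to\tau\in(0,\infty)$, then $H^2I_m(H)\to\Psi(\tau):=\frac12\Var\big(b/(b+\tau)\big)$.
\item[$(iii)$] If $mH\to\infty$ and $mH^2\to0$, then $I_m(H)\sim\kappa^2/(m^2H^4)$, where $\kappa:=(\frac12\Var b)^{1/2}$.
\item[$(iv)$] If $mH^2\to\theta\in(0,\infty]$, then $I_m(H)\to2\Var\big(g_3+b/(2\theta)\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:approx}$(ii)$ and Minkowski's inequality imply that
\begin{equation}\label{eq:sd}
\sqrt{I_m(H)/2}=\Lambda\sqrt{\Var q}+O(1).
\end{equation}

\emph{Step 1: The variance of $q$.}
Since $\sin^2(\pi x)/(\pi x)^2>1/3$, Lemma~\ref{lem:approx}$(i)$ gives
\begin{equation}\label{eq:q}
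\frac{\alpha x^s}{1+\alpha x^s}\le q(x)\le3\alpha x^s .
\end{equation}
Hence $\langle q^2\rangle\le9\alpha^2$ and $\langle(1-q)^2\rangle\le2\alpha^{-1/s}\int_0^\infty(1+u^s)^{-2}du\le4\alpha^{-1/s}$. For a lower bound let $x_1=\min\{1/4,\alpha^{-1/s}\}$, so that $\alpha x_1^s\le1$. Then $q\ge\alpha x_1^s/2$ on $(x_1,1/2)$ and $q\le\alpha x_1^s/4$ on $(0,x_1/12)$. By \eqref{eq:gap}, $\Var q\ge c\alpha^2x_1^{2s+1}$. Altogether,
\begin{equation}\label{eq:varq}
\Var q\asymp\min\{\alpha^2,\alpha^{-1/s}\}.
\end{equation}

\emph{Step 2: Proof of \eqref{eq:order}.}
Put $M=mH^{-1}(1+mH)^{-3}$. Since $\zeta(s)\asymp1/H$, we always have
\begin{equation}\label{eq:alphaLambda}
\alpha\Lambda\le C\,\frac{(1+H\log m)m^{-2H}}{mH^2}\le\frac C{mH^2}.
\end{equation}
Fix $\theta_0\in(0,1)$ and suppose first that $mH^2\ge\theta_0$. Then $M\le\theta_0^{-2}$, and $0\le G-\log x\le C_0$ by Lemma~\ref{lem:approx}$(iii)$, with $C_0$ depending only on $\theta_0$. This bounds $\Var G$ from above. It also bounds it from below by \eqref{eq:gap}, because $G\ge-\log4$ on $(1/4,1/2)$ and $G\le-\log8$ on $(0,e^{-C_0}/8)$. Thus \eqref{eq:order} holds in this range, with constants depending on $\theta_0$.

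Now let $mH^2<\theta_0$. Then $H\log m=O(1)$, so $\Lambda\asymp1/H$ and $\alpha\asymp1/(mH)$. In particular $H|\log\alpha|=O(1)$, whence $\alpha^{1/s}\asymp\alpha$. By \eqref{eq:varq},
\[
\Lambda^2\Var q\asymp\min\Big\{\frac1{m^2H^4},\frac mH\Big\}\asymp M .
\]
The minimum is at least $\theta_0^{-1/2}$, because $H^2\le mH^2<\theta_0$. If $\theta_0$ is a sufficiently small absolute constant, the first term on the right of \eqref{eq:sd} dominates, and \eqref{eq:order} follows.

\emph{Step 3: The limits.}
In cases $(i)$--$(iii)$ we have $mH^2\to0$. Hence $M\to\infty$, $\Lambda\sim1/(2H)$ and $\alpha^{1/s}\sim\alpha\sim1/(mH)$. By \eqref{eq:sd},
\[
I_m(H)\sim\frac{\Var q}{2H^2}.
\]
In case $(i)$, $\alpha\to\infty$. Substitute $x=\alpha^{-1/s}u$. By Lemma~\ref{lem:approx}$(i)$, $1-q\to1/(1+u)$, and by \eqref{eq:q}, $1-q\le\min\{1,1/u\}$. Therefore
\[
\langle(1-q)^2\rangle\sim\frac2\alpha\int_0^\infty\frac{du}{(1+u)^2}=\frac2\alpha,
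\qquad \langle1-q\rangle=O\Big(\frac{\log\alpha}\alpha\Big).
\]
So $\Var q\sim2mH$, which proves $(i)$. In case $(ii)$, Lemma~\ref{lem:approx}$(iv)$ gives $q\to b/(b+\tau)$. In case $(iii)$ it gives $q/\alpha\to b$. In both cases the convergence is bounded, and the claim follows.

In case $(iv)$ we have $\alpha\Lambda\to1/(2\theta)$. For finite $\theta$ this follows from $\Lambda\sim1/(2H)$ and $\alpha\sim1/(mH)$, and for $\theta=\infty$ from \eqref{eq:alphaLambda}. Parts $(iii)$ and $(iv)$ of Lemma~\ref{lem:approx} and dominated convergence complete the proof.
\end{proof}

\begin{corollary}\label{cor:means}
Let $H\to0$.
\begin{itemize}
\item[$(i)$] Averaging is asymptotically lossless, that is, $I_m(H)/(mI_1(H))\to1$, if and only if $mH\to0$.
\item[$(ii)$] We have $H^2\sup_mI_m(H)\to\max_{\tau>0}\Psi(\tau)>0$, and the best $m$ is of order $1/H$.
\item[$(iii)$] For every $\eps\in(0,1)$ and all sufficiently small $H$,
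\begin{align*}
I_m(H)&>I_1(H)\quad\text{if }\ 2\le m\le(1-\eps)\kappa H^{-3/2},\\
I_m(H)&<I_1(H)\quad\text{if }\ m\ge(1+\eps)\kappa H^{-3/2}.
\end{align*}
\item[$(iv)$] We have $I_m(H)/I_\infty(H)\to1$ if and only if $mH^2\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Every sequence of pairs $(H,m)$ with $H\to0$ has a subsequence covered by one of the four cases of Theorem~\ref{thm:means}. So it is enough to inspect these cases, using $I_1(H)\sim1/H$. Since $b(x)\ge x$,
\[
\Psi(\tau)\le\frac12\Big\langle\frac{\tau^2}{(b+\tau)^2}\Big\rangle
\le\int_0^{1/2}\frac{\tau^2\,dx}{(x+\tau)^2}=\frac\tau{1+2\tau}.
\]
Thus the ratio in $(i)$ tends to $\Psi(\tau)/\tau<1$ if $mH\to\tau\in(0,\infty)$, and by \eqref{eq:order} it tends to $0$ if $mH\to\infty$. Claim $(ii)$ holds because $\Psi$ is continuous and positive, while $H^2I_m(H)\to0$ if $mH$ tends to $0$ or $\infty$. In the four cases the ratio $I_m/I_1$ is equivalent to $m$, tends to $\infty$, is equivalent to $\kappa^2/(m^2H^3)$, and tends to $0$, respectively. This gives $(iii)$. Finally, $I_\infty(H)\to2\Var g_3$, whereas $I_m(H)\to\infty$ if $mH^2\to0$. For $0<\theta<\infty$ we have $\Var(g_3+b/(2\theta))>\Var g_3$, since $g_3$ and $b$ are nondecreasing and $b$ is not constant. This gives $(iv)$.
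\end{proof}

\begin{remark}
The following informal picture explains these results. For small $H$ we have $|t|^{2H}\approx1+2H\log|t|$, so fBm on a grid looks like a white noise plus a log-correlated signal of intensity $H$. The parameter $H$ is then read off as a signal-to-noise ratio. Averaging $m$ values raises this ratio to about $mH$, and it is measured best when it is of order one. Continuous averaging removes the white noise altogether, and with it the reference level against which the signal is measured.
\end{remark}

\section{General averaging windows}\label{sec:general}

In this section we allow arbitrary weights. We first show that point sampling is never optimal, and then find the order of the largest possible information.

\subsection{An average that improves on point sampling}

The gain in Section~\ref{sec:means} was proved for small $H$. For any $H$, a gain is obtained from the mean of an opening value and a closing value, the latter being taken shortly before the next period opens.

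\begin{proposition}\label{prop:two}
Fix $H\in(0,1)$. For all sufficiently small $\eps>0$,
\[
I\big(H,\tfrac12\delta_0+\tfrac12\delta_{1-\eps}\big)>I_1(H).
\]
\end{proposition}

\begin{proof}
In this proof the constants may depend on $H$. Fix $\gamma$ with $H<\gamma<\min\{1,2H\}$, and put $y=1/2-x$. For $\xi\in x+\bZ$ we have $\varphi(\xi)=\sin^2(\pi y+\pi\eps\xi)=\sin^2(\pi y)+\Theta(\xi)$, where
\[
\Theta(\xi)=\cos(2\pi y)\sin^2(\pi\eps\xi)+\tfrac12\sin(2\pi y)\sin(2\pi\eps\xi).
\]
The difference $D=G-g_s$ satisfies $Df=\sum_\xi\Theta(\xi)|\xi|^{-s}(\log|\xi|-g_s(x))$.

For $x\le1/4$ we use the bound $|\Theta(\xi)|\le C|\eps\xi|^\gamma$. It gives $f\ge Z_s/3$ for small $\eps$, and $|D|\le C\eps^\gamma\log(e/x)$. For $x\ge1/4$ we apply the bound $|\sin u|\le|u|^\gamma$ only to $\sin(2\pi\eps\xi)$. The first term of $\Theta$ leads to Riemann sums with step $\eps$. With $K=\int_\bR\sin^2(\pi u)|u|^{-s}du\in(0,\infty)$ we get, uniformly in $0\le y\le1/4$,
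\begin{align*}
f&=\sin^2(\pi y)Z_s(x)+\cos(2\pi y)(K+o(1))\eps^{2H}+O(y\eps^\gamma),\\
Df&=\cos(2\pi y)(K+o(1))\eps^{2H}\log(1/\eps)+O(y\eps^\gamma).
\end{align*}
Since $y\eps^\gamma\le\eps^{\gamma-H}(y^2+\eps^{2H})$, it follows that $f\asymp y^2+\eps^{2H}$. Hence $D\ge c\log(1/\eps)$ for $y\le\eps^H$, while $\langle|D|\rangle$ and $\langle|Dg_s|\rangle$ are $O(\eps^H\log(1/\eps))$. Therefore
\[
\Var G-\Var g_s=\Var D+2\cov(D,g_s)\ge c\eps^H\log^2(1/\eps)-C\eps^H\log(1/\eps),
\]
which is positive for small $\eps$.
\end{proof}

\subsection{The largest possible information}

\begin{theorem}\label{thm:max}
Let $\mathcal W_L$ be the set of windows of length at most $L$. Uniformly in $L\ge1$ and $H\in(0,1)$,
\[
\sup_{\mu\in\mathcal W_L}I(H,\mu)\asymp\frac{L^2}{H^2}.
\]
For $L=1$ this order is attained by the arithmetic mean of $m=\lceil1/H\rceil$ values.
\end{theorem}

\begin{proof}
\emph{Step 1: Upper bound.}
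The function $\chi(\xi)=(\sin(\pi\xi)/(\pi\xi))^4$ is the Fourier transform of the cubic B-spline $B$. The latter is nonnegative, even, supported on $[-2,2]$ and nonincreasing on $[0,2]$. Let $\mu\in\mathcal W_L$, and let $U,U'$ be independent with law $\mu$. By Poisson's summation formula, for $r>0$,
\[
F_r(x):=r\sum_{\xi\in x+\bZ}\varphi(\xi)\chi(r\xi)
=\sum_{n\in\bZ}\bE B\Big(\frac{n-U+U'}r\Big)e^{2\pi inx}.
\]
Thus $F_r$ is a nonnegative trigonometric polynomial of degree at most $L+2r$. Its coefficients are nonnegative and nondecreasing in $r$, so
\begin{equation}\label{eq:monotone}
F_r(x)\le F_r(0)\le F_{r'}(0),\qquad r\le r'.
\end{equation}
Put $A_s=\int_0^\infty r^{s-1}\chi(r)\,dr$. This function is positive and smooth for $0<s<4$, and
\[
A_sf(x)=\int_0^\infty r^{2H-1}F_r(x)\,dr .
\]
We take the logarithmic derivative in $s$ and substitute $r=r(u)=u^{1/(2H)}$. The result is
\[
G(x)=\partial_s\log A_s+\frac1{2H}\,\bE_x\log\frac1u,
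\]
where $\bE_x$ refers to the probability $\bP_x$ on $(0,\infty)$ with density proportional to $F_{r(u)}(x)$.

The function $Q(x)=\int_{1/2}^1F_{r(u)}(x)\,du$ is a nonnegative trigonometric polynomial of degree at most $L+2$, with $\max Q=Q(0)>0$. By \eqref{eq:monotone}, $F_{r(u)}(x)\le2Q(0)$ for $u\le1/2$. Hence
\[
\bP_x\big(\log(1/u)>v\big)\le\min\Big\{1,\frac{2e^{-v}Q(0)}{Q(x)}\Big\},\qquad v\ge0,
\]
the bound being trivial for $v\le\log2$. Integrating over $v$, we obtain
\begin{equation}\label{eq:Gbound}
\log x\le G(x)\le C+\frac1{2H}\Big(1+\log\frac{2Q(0)}{Q(x)}\Big).
\end{equation}
By the Fej\'er--Riesz theorem, $Q$ is a constant multiple of $\prod_j|e^{2\pi ix}-z_j|^2$, with at most $L+2$ factors and $|z_j|\le1$. Therefore
\[
0\le\log\frac{Q(0)}{Q(x)}\le2\sum_j\log\frac2{|e^{2\pi ix}-z_j|}.
\]
The $L^2(dx)$ norm of each summand is bounded by an absolute constant. So \eqref{eq:Gbound} gives $\langle G^2\rangle\le CL^2/H^2$.

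\emph{Step 2: Lower bound.}
By \eqref{eq:order}, $I_m(H)\asymp H^{-2}$ for $m=\lceil1/H\rceil$. This proves the last claim, and also the lower bound for bounded $L$. It remains to construct a window of length $n$ with information at least $cn^2/H^2$, for every even $n$ larger than an absolute constant.

Take the centered binomial law $\nu=2^{-n}\sum_{j=0}^n\binom nj\delta_{j-n/2}$ and move its central atom slightly:
\[
\mu=\nu+\beta(\delta_\eps-\delta_0),\qquad \beta=\nu(\{0\})\ge\frac1{n+1},\qquad \eps=2^{-n/H}.
\]
For $\xi\in x+\bZ$ and $K=\cos^n(\pi x)$,
\[
\varphi(\xi)=\big|K+\beta(e^{2\pi i\eps\xi}-1)\big|^2=K^2+4\beta(\beta-K)\sin^2(\pi\eps\xi).
\]
For $x\in[1/8,1/2]$, comparison with integrals shows that
\begin{equation}\label{eq:sums}
Z_s(x)\asymp\frac1H,\qquad \sum_\xi|\xi|^{H-s}\le\frac CH,\qquad
\sum_{|\xi|>1}|\xi|^{H-s}\log|\xi|\le\frac C{H^2}.
\end{equation}

Let $x\in[1/8,1/6]$. Then $K^2\ge(3/4)^n$ and $|\varphi(\xi)-K^2|\le4|\pi\eps\xi|^H\le4\pi2^{-n}|\xi|^H$. For large $n$, \eqref{eq:sums} shows that $f(x)\ge cK^2/H$ and that the sum in \eqref{eq:G} is at most $CK^2/H^2$. Thus
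\begin{equation}\label{eq:low}
G(x)\le C/H,\qquad x\in[1/8,1/6].
\end{equation}

Let $x\in[5/12,1/2]$. Then $K\le0.26^n\le\beta/2$ for large $n$. So $f=K^2Z_s+\beta'S$, where
\[
\beta'=4\beta(\beta-K)\ge2\beta^2,\qquad S=\sum_\xi\sin^2(\pi\eps\xi)|\xi|^{-s}.
\]
For each $j\ge0$ there are at least $1/(4\eps)$ points $\xi$ with $j+1/4\le\eps\xi\le j+3/4$. Each of them contributes at least $\frac12\eps^s(j+1)^{-s}$ to $S$. Hence $S\ge\eps^{2H}\zeta(s)/8\ge c4^{-n}/H$. Since $K^2Z_s\le C\,0.07^n/H$, we get $f\le2\beta'S$ for large $n$.

We claim that the points $|\xi|>\eps^{-1/2}$ contribute at least $cS$ to $S$. Indeed, for $|\xi|\le1/(2\eps)$ the terms of $S$ are comparable to $\eps^2|\xi|^{2-2H}\cdot|\xi|^{-1}$. The factor $|\xi|^{2-2H}$ increases with $|\xi|$. Moreover, the sums of $|\xi|^{-1}$ over $|\xi|\le\eps^{-1/2}$ and over $\eps^{-1/2}<|\xi|\le1/(2\eps)$ are both of order $\log(1/\eps)$. This proves the claim. Thus the points $|\xi|>\eps^{-1/2}$ have total weight at least $c$ in the mean \eqref{eq:G}, while $\log|\xi|>-1$ for all other points. Consequently,
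\begin{equation}\label{eq:high}
G(x)\ge c\log(1/\eps)-1=cn\log2/H-1,\qquad x\in[5/12,1/2].
\end{equation}
For large $n$, the bounds \eqref{eq:low}, \eqref{eq:high} and \eqref{eq:gap} give $\Var G\ge cn^2/H^2$.
\end{proof}

\begin{remark}
All our results concern the information per observation as $N\to\infty$, for a fixed $H$, a known window and no measurement error. We do not claim that this limit is approached uniformly in $H$ or in the window. In particular, the long windows of Step~2 rely on an exponentially small displacement. They show that the upper bound is sharp, and are not meant as practical designs. The exact maximizer in Theorem~\ref{thm:max} remains open, as does the question whether $I_m-I_1$ changes sign exactly once on $(0,1)$ for each finite $m\ge2$.
\end{remark}

\appendix
\section{Proofs of auxiliary results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
$(i)$ If $x<x'\le1/2$, then $w_x\ge w_{x'}$ and the ratio $w_x/w_{x'}$ is increasing. The claim follows from \eqref{eq:mlr} and \eqref{eq:mellin}.

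$(ii)$ Let $r_1\ge r_2\ge\dots$ be the numbers $x/|x+k|$, $k\ne0$. They lie in $(0,1]$, and
\begin{equation}\label{eq:eta}
\eta_s(x)=-\partial_s\log\Big(1+\sum_jr_j^s\Big)=\frac{\sum_jr_j^s\log(1/r_j)}{1+\sum_jr_j^s}.
\end{equation}
This expression is nonnegative, is bounded in $x$, and tends to zero as $s\to\infty$. It decreases in $s$, because a sum of exponentials is log-convex.

$(iii)$ Both sides of the identity equal $\sum_{k\in\bZ}|x+k/n|^{-s}$. Differentiation in $s$ shows that $g_s(nx)-\log n$ is a convex combination of the numbers $g_s(x+j/n)$. If $0<nx\le1/2$, every point $x+j/n$ is at distance at least $x$ from $\bZ$. Since $g_s$ is even and $1$-periodic, the inequality follows from $(i)$.

$(iv)$ By $(ii)$, we may take $s=3$. Write $r_1=x/(1-x)=e^{-t}$. For $j\ge2$ we have $r_j\le1/3<1/e$, and so $r_j\log(1/r_j)\le\frac13\log3$. By \eqref{eq:eta},
\[
\eta_3(x)\le\frac t{1+e^{3t}}+\frac{\log3}3\,V(x),\qquad
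V(x)=\sum_{j\ge2}r_j^2=\frac{\pi^2x^2}{\sin^2(\pi x)}-1-\frac{x^2}{(1-x)^2}.
\]
Each $r_j$ increases with $x$, so $V\le V(1/2)=\pi^2/4-2$. Hence the second term is less than $0.172$. The first term is at most $1/(3e)<0.123$, and it vanishes at $x=1/2$. This proves the two pointwise bounds.

To bound the mean, we use $|dx/dt|=x(1-x)\le1/4$ and the integrals
\[
\int_0^\infty\frac{t\,dt}{1+e^{3t}}=\frac{\pi^2}{108},\qquad
\int_0^{\pi/2}\frac{u^2\,du}{\sin^2u}=\pi\log2,\qquad
\int_0^{1/2}\frac{x^2\,dx}{(1-x)^2}=\frac32-2\log2 .
\]
They give $\langle V\rangle=6\log2-4$ and
\[
\langle\eta_3\rangle\le\frac{\pi^2}{216}+\frac{\log3}3(6\log2-4)<0.0457+0.0582<0.104.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The set $\mathcal K$ has $m$ elements and contains $x$. Parseval's identity on $\bZ/m\bZ$ and the bounds $2|u|/\pi\le|\sin u|\le|u|$ for $|u|\le\pi/2$ give
\begin{equation}\label{eq:fejer}
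\sum_{\xi\in\mathcal K}\varphi(\xi)=1,\qquad
\frac{\sin^2(\pi x)}{\pi^2\xi^2}\le\varphi(\xi)\le\frac{\sin^2(\pi x)}{4\xi^2},\quad\xi\in\mathcal K .
\end{equation}
Since $|\xi|\ge x$, it follows that $\varphi(x)x^{-s}\le P(x)\le x^{-s}$. This proves $(i)$. The upper bound in \eqref{eq:fejer} also yields
\begin{equation}\label{eq:P}
-\partial_s\log P=\log x+\frac1P\sum_{\xi\in\mathcal K\setminus\{x\}}\varphi(\xi)|\xi|^{-s}\log\frac{|\xi|}x=\log x+O(1).
\end{equation}

Let $R_s(z)=\sum_{j\ne0}|z+j|^{-s}$. By \eqref{eq:fm}, $f=P+A$ with
\[
A=m^{-s}\sum_{\xi\in\mathcal K}\varphi(\xi)R_s(\xi/m).
\]
The function $R_s$ is even and convex on $[-1/2,1/2]$, and $R_s(0)=2\zeta(s)$. The second derivatives in $z$ of $R_s$ and of $\partial_sR_s$ are bounded on this interval, uniformly in $1<s<3$. Moreover, $\sum_{\xi\in\mathcal K}\varphi(\xi)(\xi/m)^2\le1/(4m)$ by \eqref{eq:fejer}. Hence $A\ge\alpha$ and
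\[
m^sA=2\zeta(s)+O(1/m),\qquad \partial_s(m^sA)=2\zeta'(s)+O(1/m).
\]
As $\zeta(s)\asymp1/H$ and $-\zeta'(s)/\zeta(s)=1/(2H)+O(1)$, we conclude that
\begin{equation}\label{eq:A}
A=\alpha\big(1+O(H/m)\big),\qquad -\partial_s\log A=\Lambda+O(1).
\end{equation}

With $\widetilde q=A/(A+P)$, the score function is
\begin{equation}\label{eq:mixture}
G=(1-\widetilde q)(-\partial_s\log P)+\widetilde q\,\big(\Lambda+O(1)\big).
\end{equation}
By \eqref{eq:A}, $\widetilde q-q=O(H/m)$. Since $\Lambda H/m=O(1)$, claim $(ii)$ follows from \eqref{eq:P} and \eqref{eq:mixture}. Further, $\widetilde q\le A/P\le C\alpha x^s$ and $\Lambda\ge1/2$, so
\[
G-\log x\le C+C\alpha x^s\big(\Lambda+\log(e/x)\big)\le C(1+\alpha\Lambda).
\]
This proves $(iii)$.

Finally, let $H\to0$ and $m\to\infty$. For each $\xi\in x+\bZ$ we have $\varphi(\xi)|\xi|^{-s}\to\pi^{-2}\sin^2(\pi x)|\xi|^{-3}$. By \eqref{eq:fejer} and dominated convergence, $P\to1/b$ and $-\partial_s\log P\to g_3$. If $\alpha\Lambda\to\beta<\infty$, then $\alpha\to0$, because $\Lambda\to\infty$. Hence $\widetilde q\to0$ and $\widetilde q\Lambda\to\beta b$, and $(iv)$ follows from \eqref{eq:mixture}.
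\end{proof}

\begin{thebibliography}{99}

\bibitem{BMNZ} K.~Borovkov, Yu.~Mishura, A.~Novikov and M.~Zhitlukhin. Bounds for expected maxima of Gaussian processes and their discrete approximations. \emph{Stochastics}, 89:21--37, 2017.

\bibitem{BF} A.~Brouste and M.~Fukasawa. Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Ann. Statist.}, 46:2045--2061, 2018.

\bibitem{CGLL} S.~Cohen, F.~Gamboa, C.~Lacaux and J.-M.~Loubes. LAN property for some fractional type Brownian motion. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 10:91--106, 2013.

\bibitem{Dahlhaus} R.~Dahlhaus. Efficient parameter estimation for self-similar processes. \emph{Ann. Statist.}, 17:1749--1766, 1989.

\bibitem{GJR} J.~Gatheral, T.~Jaisson and M.~Rosenbaum. Volatility is rough. \emph{Quant. Finance}, 18:933--949, 2018.

\bibitem{GH} A.~Gloter and M.~Hoffmann. Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.}, 35:1947--1974, 2007.

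\bibitem{Hassler} U.~Hassler. Estimation of fractional integration under temporal aggregation. \emph{J. Econometrics}, 162:240--247, 2011.

\bibitem{LRR} O.~Lieberman, R.~Rosemarin and J.~Rousseau. Asymptotic theory for maximum likelihood estimation of the memory parameter in stationary Gaussian processes. \emph{Econometric Theory}, 28:457--470, 2012.

\bibitem{MMORV} M.~Mastrogiovanni, Yu.~Mishura, S.~Ottaviano, K.~Ralchenko and T.~Vargiolu. Parameter estimation of integrated fractional Brownian motion. arXiv:2509.17558, 2025.

\bibitem{NR} E.~Neuman and M.~Rosenbaum. Fractional Brownian motion with zero Hurst parameter: a rough volatility viewpoint. \emph{Electron. Commun. Probab.}, 23, paper 61, 2018.

\bibitem{SSH} T.~Sabel and J.~Schmidt-Hieber. Asymptotically efficient estimation of a scale parameter in Gaussian time series and closed-form expressions for the Fisher information. \emph{Bernoulli}, 20:747--774, 2014.

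\bibitem{ST} G.~Szymanski and T.~Takabatake. Asymptotic efficiency for fractional Brownian motion with general noise. arXiv:2311.18669, 2023.

\bibitem{TsaiChan} H.~Tsai and K.~S.~Chan. Temporal aggregation of stationary and non-stationary continuous-time processes. \emph{Scand. J. Statist.}, 32:583--597, 2005.

\bibitem{Working} H.~Working. Note on the correlation of first differences of averages in a random chain. \emph{Econometrica}, 28:916--918, 1960.

\end{thebibliography}

\end{document}
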